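# Evaluating concentrated wrapped normal densities at typical samples: an eigenvalue threshold that is sharp under subexponential LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

The wrapped normal density on the $n$-dimensional hypertorus is a lattice sum whose usual truncations have exponentially many terms. This cost is a main reason for replacing it by closed-form families such as the inverse stereographic normal distributions. We determine when the cost can be avoided if the density is evaluated at a sample from the model and the covariance eigenvalues lie in $[a,b]$ with $b=o(1/\log\log n)$. The deciding quantity is $b\log\min(n,1/a)$. If it stays below $\pi^2/2$ by a fixed margin, a randomized polynomial-time algorithm attains any inverse polynomial relative error for every such covariance matrix, although $n^{1-o(1)}$ angles may wrap. If it stays above $\pi^2/2$ by a fixed margin and Learning With Errors (LWE) is subexponentially hard, there are random covariance matrices in the class for which no polynomial-time algorithm attains a factor 2. On these matrices, every efficiently evaluable density fitted in polynomial time has expected total variation error tending to 1.

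## 1 Introduction

Torsion angles of molecules, joint angles of robots and phases of signals are observations on the hypertorus $\mathbb T_n$, which we identify with $[-\pi,\pi[^n$. Reducing a normal vector modulo $2\pi$ gives the *wrapped normal distribution* (see Mardia & Jupp (2000)). Its mean acts by a shift, so we take it to be zero. With $\varphi_\Sigma$ denoting the density of $\mathcal N(0,\Sigma)$, the wrapped density is

$$
p_\Sigma(\alpha)=\sum_{j\in\mathbb Z^n}\varphi_\Sigma(\alpha+2\pi j). \tag{1}
$$

The index $j$ is the unobserved *winding vector*. Even the truncation to $j\in\{-1,0,1\}^n$ has $3^n$ terms.

Selvitella (2019) proposed the inverse stereographic normal distribution, which has an elementary density. The paper that we take as our starting point, cited here as [SISND], gives the exponential cost of (1) as a reason to use mixtures of shifted versions of this distribution. It restricts the covariance eigenvalues to be at most $0.5$, and it observes that the two families are similar when the eigenvalues are small. This raises two questions. Is (1) still expensive when the eigenvalues are small? If it is, can a tractable model be fitted in its place?

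Nodehi et al. (2021) treat the winding vector as missing data in EM-type algorithms, and Romanov & Ordentlich (2021) recover it using lattice reduction. The closest complexity result is due to Barvinok (2022), who gives randomized approximation schemes for theta functions under eigenvalue conditions. In our notation they cover arbitrary $\alpha$ for certain matrices with all eigenvalues at least 2, and the single point $\alpha=0$ for matrices with small eigenvalues. They do not cover data from a concentrated model. On the negative side, Bruna et al. (2021) derive hardness of density estimation for Gaussian mixtures from lattice problems.

Here we answer both questions for eigenvalues in $[a,b]$ with $b=o(1/\log\log n)$ and for $\alpha$ drawn from $p_\Sigma$. The negative answers assume that LWE is subexponentially hard. Put

$$
q:=\exp\left(-\frac{\pi^2}{2b}\right).
$$

Up to a factor of order $\sqrt b$, this is the probability that an angle of variance $b$ wraps. If $nq$ is polynomially small, wraps are rare and the problem is elementary. Otherwise the complexity is decided by comparing $q$ with the lower eigenvalue bound $a$. The problem is polynomial for $a\ge q^{1-\varepsilon}$, and it is hard for $a\le q^{1+\varepsilon}$ and $n\ge q^{-1-\varepsilon}$. The algorithm requires no sparsity or incoherence of $\Sigma$.

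Its analysis exchanges parts of the difference between two independent samples. Galanis & Štefankovič (2026) use this device to prove weak Poincaré inequalities, with parts that can be switched independently. For a dense covariance matrix all parts interact. Our main technical step, Lemma 5, finds a decomposition whose interaction matrix has small operator norm, so that the theorem of Eldan et al. (2022) applies. Annealing under weak Poincaré inequalities follows Huang et al. (2024). The matching lower bound spreads each angle of an LWE instance over many concentrated angles (Lemma 7).

Section 2 states the theorems and describes the algorithm. Section 3 gives examples, and Section 4 lists what remains open. The proofs are in the appendices.

## 2 Methods

### 2.1 The computational setting

For $0<a\le b$ let

$$
\mathcal S_n(a,b):=\{\Sigma\in\mathbb R^{n\times n}\mid \Sigma=\Sigma^T,\ aI\preceq\Sigma\preceq bI\}.
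$$

As is customary for continuous distributions, we describe algorithms with exact real numbers and suppress rounding to polynomially many bits.

**Assumption 1 (Subexponential LWE).** *For $d\in\mathbb N$ let $Q$ be the least prime with $Q\ge d^5$. Draw independently a uniform $A\in\mathbb Z_Q^{2d\times d}$, a uniform $z\in\mathbb Z_Q^d$ and $e\sim\mathcal N(0,dQ^{-2}I_{2d})$. Put $u=Az/Q+e \bmod 1$, and let $u'$ be an independent uniform point of $(\mathbb R/\mathbb Z)^{2d}$. There is $\gamma>0$ such that the largest advantage with which a circuit of size $2^{d^\gamma}$ distinguishes $(A,u)$ from $(A,u')$ tends to zero as $d\to\infty$.*

These parameters are within the range of the quantum reduction of Regev (2009) from worst-case lattice problems.

### 2.2 The eigenvalue threshold

**Theorem 1.** *For every $\varepsilon\in\,]0,1[$ there are $c_\varepsilon>0$ and a randomized algorithm with the following property. Let $n\ge2$, $0<\delta\le\frac12$ and $0<a\le b$ satisfy*

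$$
b\log\log\frac n\delta\le c_\varepsilon,\qquad b\log\min\left(n,\frac1a\right)\le(1-\varepsilon)\frac{\pi^2}{2}. \tag{2}
$$

*Given $b$, $\delta$, any $\Sigma\in\mathcal S_n(a,b)$ and a sample $\alpha\sim p_\Sigma$, the algorithm runs in time $(n/\delta)^{O(1/\varepsilon)}$ and returns $\hat p$ with*

$$
\mathbb P\big(|\hat p-p_\Sigma(\alpha)|\le\delta\, p_\Sigma(\alpha)\big)\ge1-\delta.
$$

*The probability is over $\alpha$ and the internal randomness. The algorithm also samples from the conditional law of the winding vector given $\alpha$, with total variation error at most $\delta$ on average over $\alpha$.*

*Proof.* See Appendix C. $\square$

**Theorem 2.** *Suppose that Assumption 1 holds. Let $\varepsilon\in\,]0,1[$ and let $0<a_n\le b_n$ satisfy*

$$
b_n\log\log n\to0,\qquad b_n\log\min\left(n,\frac1{a_n}\right)\ge(1+\varepsilon)\frac{\pi^2}{2}. \tag{3}
$$

*Then there are random matrices $\Sigma_n\in\mathcal S_n(a_n,b_n)$ with the following properties.*

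1. *A randomized polynomial-time algorithm that receives $\Sigma_n$ and $\alpha\sim p_{\Sigma_n}$ returns a number within a factor 2 of $p_{\Sigma_n}(\alpha)$ with probability $o(1)$.*
2. *Suppose a randomized polynomial-time algorithm receives $\Sigma_n$ and returns a probability density $f$ on $\mathbb T_n$, as a program that evaluates $f$ in polynomial time. Then $\mathbb E\,\mathrm{TV}(f,p_{\Sigma_n})\to1$.*

*If $b_n\log n$ is bounded, Assumption 1 is needed only for circuits of polynomial size.*

*Proof.* See Appendix D. $\square$

### 2.3 Annealing with cluster moves

In this subsection and in the appendices we divide all angles by $2\pi$. Set

$$
P=4\pi^2\Sigma^{-1},\qquad \beta=\frac{4\pi^2}b,\qquad L=\frac{4\pi^2}a,\qquad \|x\|_P^2=x^TPx.
$$

Then $\beta I\preceq P\preceq LI$ and $q=e^{-\beta/8}$. Up to an explicit factor, (1) is the normalizing constant of the distribution

$$
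\mu_\alpha(x)\propto e^{-\|x\|_P^2/2},\qquad x\in\alpha+\mathbb Z^n.
$$

Let $\ell=\lceil C_0\log(n/\delta)\rceil$ for a large absolute constant $C_0$, and let $k=\lceil 6\ell/(\varepsilon\log(1/q))\rceil$.

**Definition 1 (Clusters).** *Two nonzero vectors $w,w'\in\mathbb Z^n$ with disjoint supports are* linked *if*

$$
|w^TPw'|\ge\ell^{-7}\max(\|w\|_P,\|w'\|_P).
$$

*The* clusters *form the smallest set that contains the nonzero integer multiples of the standard basis vectors and is closed under adding linked pairs. We write $\mathcal M$ for the set of clusters with $|w|_1\le k$.*

Note that $\mathcal M=-\mathcal M$. The *cluster chain* $K$ stays at $x$ with probability $\frac12$. Otherwise it draws $w$ uniformly from $\mathcal M$ and moves to $x+w$ with probability $\min(1,\mu_\alpha(x+w)/\mu_\alpha(x))$.

The algorithm first adds noise to the observation until its coordinates are independent. It draws $\zeta\sim\mathcal N(0,D)$, where $D=\beta^{-1}I-P^{-1}$, and defines for $t\in[0,1]$

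$$
P_t=(P^{-1}+t^2D)^{-1},\qquad H_t(j)=\tfrac12\|\alpha+t\zeta+j\|_{P_t}^2,\qquad Z_t=\sum_{j\in\mathbb Z^n}e^{-H_t(j)}. \tag{4}
$$

Since $P_1=\beta I$, the sum $Z_1$ factorizes. The algorithm samples $j$ at $t=1$ and lowers $t$ in small steps. At each step it runs the cluster chain for $P_t$ and estimates the ratio of consecutive values of $Z_t$. At every stage, $\alpha+t\zeta$ modulo 1 is a sample from the wrapped normal model with precision matrix $P_t$. We therefore need to understand the chain only at typical samples.

## 3 Examples

### 3.1 Polynomially small eigenvalues

Fix $\rho,\theta\in\,]0,1[$ and take $b=\pi^2/(2\rho\log n)$ and $a=n^{-\theta}$. The expected number of wrapped angles can be as large as $n^{1-\rho-o(1)}$. Evaluation at a sample is polynomial for $\theta<\rho$. For $\theta>\rho$ it is hard unless LWE has polynomial-size distinguishers.

Theorem 1 also covers $b=(\log n)^{-1/2}$ and $a=e^{-\sqrt{\log n}}$ for large $n$. In this case $n^{1-o(1)}$ angles can wrap.

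### 3.2 Mixtures of inverse stereographic normal distributions

Enlarging $b$ keeps the hard matrices in the class. Under Assumption 1, the conclusions of Theorem 2 therefore hold in $\mathcal S_n(a_n,0.5)$ whenever $\log(1/a_n)/\log\log n\to\infty$. To see this, apply the theorem with $b_n=\pi^2/\log\min(n,1/a_n)$.

An algorithm that knows $\Sigma_n$ can generate its own training data. Part 2 thus covers every polynomial-time procedure for fitting the mixtures of [SISND]. It also covers normalizing flows with efficiently computable densities. Each such procedure fails on a target consisting of a single concentrated wrapped normal component.

### 3.3 Worst-case points

Theorem 1 cannot be extended to all $\alpha$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Let $A$ be the adjacency matrix of a cubic graph, and take $P=\beta(4I+A)$ with $b=(\log n)^{-1/2}$. Then $\Sigma\in\mathcal S_n(b/7,b)$, and (2) holds for fixed $\delta$ and large $n$. We have

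$$
\|x\|_P^2=\beta\Big(|x|^2+\sum_{\text{edges }\{i,i'\}}(x_i+x_{i'})^2\Big).
$$

Let $r$ be the least number of uncut edges over all cuts. The sum of $e^{-\|x\|_P^2/2}$ over $x\in(\frac12+\mathbb Z)^n$ lies between $e^{-\beta(n/4+r)/2}$ and $3^n$ times this number. A factor 2 approximation of $p_\Sigma(\pi,\ldots,\pi)$ would determine $r$ up to $o(n)$, which is NP-hard (Alimonti & Kann (2000)).

## 4 Conclusion

For $b=o(1/\log\log n)$, and under subexponential LWE, the complexity of evaluating wrapped normal densities at their own samples changes at $b\log\min(n,1/a)=\pi^2/2$. Below this value the exponential sum can be avoided unconditionally. Above it, there are covariance matrices for which efficiently fitted tractable substitutes fail as well.

The theorems do not treat the critical window, or eigenvalue bounds $a,b$ that are both fixed as $n$ grows. The running time is a polynomial of high degree, and we make no claim about practical speed. A version of Theorem 1 without the factor $\log\log(n/\delta)$ would be a natural next step.

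## Appendix A Notation

**Notation 1.** We write $|x|$, $|x|_1$ and $|x|_\infty$ for the usual vector norms, and $\|J\|$ for the operator norm of a matrix. We use repeatedly that $|Pw|^2\le L\|w\|_P^2$.

**Notation 2.** In Lemmas 3 to 6 we assume

$$
\beta I\preceq P\preceq LI,\qquad \ell\ge\max(1000,\log 2n),\qquad 32\ell^{17}qL\le q^{\varepsilon/2}\le e^{-6}. \tag{5}
$$

In particular $\beta\ge96$ and $k\le\ell$. There are at most $(2n)^s\le e^{\ell s}$ integer vectors with $|w|_1=s$.

**Notation 3.** Given $v\in\mathbb Z^n$, start with its nonzero coordinate components $v_ie_i$. As long as two current vectors are linked, replace them by their sum. Among the linked pairs, choose by a fixed ordering of the supports. The final vectors $w_c$ are the *pieces* of $v$. They are clusters with disjoint supports, and no two of them are linked. Define

$$
J_{cc'}=w_c^TPw_{c'}\quad(c\ne c'),\qquad J_{cc}=0.
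$$

We call $v$ *good* if all its pieces belong to $\mathcal M$ and $\|J\|\le\frac12$.

Being linked does not depend on signs. Hence, for any signs $\tau_c$, the procedure applied to $\sum_c\tau_cw_c$ merges the same supports and ends with the pieces $\tau_cw_c$. In particular, $\sum_c\tau_cw_c$ is good if $v$ is.

## Appendix B Lemmas

The first two lemmas are known results.

**Lemma 1** (Chen et al. (2015), Theorem 1(i)). *Let $x\sim\mathcal N(0,\Gamma)$ with $\Gamma\preceq\operatorname{Diag}(p_1\Gamma_{11},\ldots,p_n\Gamma_{nn})$. For nonnegative measurable functions $f_i$,*

$$
\mathbb E\prod_if_i(x_i)\le\prod_i\big(\mathbb Ef_i(x_i)^{p_i}\big)^{1/p_i}.
$$

**Lemma 2** (Eldan et al. (2022), Theorem 1). *Let $\nu(\tau)\propto\exp(\frac12\tau^TM\tau)$ on $\{\pm1\}^m$, where $0\preceq M\prec I$. For every function $\phi$,*

$$
(1-\|M\|)\operatorname{Var}_\nu\phi\le\sum_{\{\tau,\tau'\}}\frac{\nu(\tau)\nu(\tau')}{\nu(\tau)+\nu(\tau')}\big(\phi(\tau)-\phi(\tau')\big)^2,
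$$

*where the sum runs over the edges of the cube.*

**Lemma 3.** *Put $\Delta=32\ell^{17}L$. For every index $i$ and every $s\le2\ell$, at most $2\Delta^{s-1}$ clusters satisfy $|w|_1=s$ and $w_i\ne0$. Consequently $|\mathcal M|\le4ne^{6\ell/\varepsilon}$.*

*Proof.* We use induction on $s$, the case $s=1$ being clear. Apart from $\pm se_i$, such a cluster is a sum of linked clusters $w,w'$ with $w_i\ne0$. Since $|w'|_1\le2\ell$, some $j$ in the support of $w'$ satisfies $|(Pw)_j|\ge\|w\|_P/(2\ell^8)$. Given $w$, there are at most $4\ell^{16}L$ such indices. The number in question is therefore at most

$$
2+(s-1)\cdot4\ell^{16}L\cdot4\Delta^{s-2}\le2+\Delta^{s-1}\le2\Delta^{s-1}.
$$

Finally, $\Delta\le1/q$ gives $|\mathcal M|\le4nq^{-(k-1)}\le4ne^{6\ell/\varepsilon}$. $\square$

For the next two lemmas, let $x\sim\mathcal N(0,P^{-1})$ and $\alpha=x\bmod1$. Draw $x'\sim\mu_\alpha$, conditionally independently of $x$ given $\alpha$. Then $x'$ also has law $\mathcal N(0,P^{-1})$. Put $v=x'-x\in\mathbb Z^n$ and let $S$ be the support of $v$.

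**Lemma 4.** *The following bounds hold.*

1. *$\mathbb P(\langle t,v\rangle\ge y)\le\exp\big(-y^2/(8t^TP^{-1}t)\big)$ for $t\ne0$ and $y\ge0$.*
2. *$\mathbb P(\langle w,v\rangle\ge|w|^2)\le q^{|w|_1}$ for $w\in\mathbb Z^n$, and $\mathbb P(U\subseteq S)\le(2q)^{|U|}$ for every set $U$ of indices.*
3. *$\mathbb Ee^{\langle t,v\rangle}\le e^{24q|t|^2}$ if $|t|_\infty\le\frac12$.*

*Proof.* The Cauchy–Schwarz inequality gives $\mathbb Ee^{\langle t,v\rangle}\le\exp(2t^TP^{-1}t)$, and Chernoff's bound gives part 1. Taking $t=w$ gives the first claim of part 2. The second follows by summing over the sign vectors $w$ with support $U$.

For part 3, let $r_i$ be the integer nearest to $x_i$ and put $p_i=1/(\beta\operatorname{Var}x_i)\ge1$. The variable $r_i$ is symmetric, and for integers $h\ge1$,

$$
\mathbb P(|r_i|=h)\le2q^{p_i(2h-1)^2}\le2q^{p_ih}.
$$

For $|s|\le1$ we have $\cosh(p_ish)-1\le s^2e^{p_ih}/2$. Hence

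$$
\mathbb Ee^{p_isr_i}\le1+s^2\sum_{h\ge1}(eq)^{p_ih}\le e^{6qs^2}.
$$

Lemma 1 applies because $P^{-1}\preceq\beta^{-1}I$. It yields $\mathbb Ee^{\pm2\langle t,r\rangle}\le e^{24q|t|^2}$. The same holds for the rounding $r'$ of $x'$. Since $v=r'-r$ almost surely, Cauchy–Schwarz completes the proof. $\square$

**Lemma 5.** *The vector $v$ is good with probability at least $1-e^{-\ell}$.*

*Proof.* For nonzero $w\in\mathbb Z^n$ let $U_w=\{j\mid|(Pw)_j|>\|w\|_P\}$. Consider three events.

- **(E1)** All pieces of $v$ belong to $\mathcal M$.
- **(E2)** For every nonzero $w\in\mathbb Z^n$, we have $\big|\sum_{j\in U_w}(Pw)_jv_j\big|\le11\ell|w|_1\|w\|_P$.
- **(E3)** For every nonzero $w\in\mathbb Z^n$ and every integer $r\ge3\ell|w|_1$, fewer than $r$ indices $j\in S$ satisfy $(Pw)_j^2\ge\ell^{-17}\|w\|_P^2/r$.

If (E1) fails, some cluster with $k<|w|_1\le2k$ satisfies $\langle w,v\rangle\ge|w|^2$. Indeed, take $w=\pm(k+1)e_i$ if some $|v_i|>k$. Otherwise take the first vector with $|w|_1>k$ created by merging. By Lemmas 3 and 4, the probability is at most

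$$
2n\sum_{s>k}(q\Delta)^s\le2nq^{\varepsilon k/2}\le2ne^{-3\ell}\le e^{-2\ell}.
$$

Now fix $w$ with $|w|_1=s$. By Lemma 4(1), $|\langle Pw,v\rangle|\le5\ell s\|w\|_P$ except with probability $2e^{-3\ell s}$. Let $t$ be the restriction of $Pw/(2\|w\|_P)$ to the complement of $U_w$. Then $|t|_\infty\le\frac12$ and $|t|^2\le L/4$. By Lemma 4(3), $|\langle t,v\rangle|\le3\ell s$ except with probability $4e^{-3\ell s}$. These two bounds imply (E2) for $w$.

At most $\ell^{17}Lr$ of all $n$ indices satisfy the inequality in (E3). By Lemma 4(2), the probability that $r$ of them lie in $S$ is at most $(2e\ell^{17}Lq)^r\le e^{-r}$. Thus (E3) fails for $w$ with probability at most $2e^{-3\ell s}$.

Summing over $w$, all three events hold except with probability

$$
e^{-2\ell}+8\sum_{s\ge1}e^{-2\ell s}\le e^{-\ell}.
$$

It remains to show that they imply $\|J\|\le\frac12$. We may assume $v\ne0$.

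*Step 1: all pieces are short.* Let $w$ be a piece for which $h=\|w\|_P$ is largest. By (E3), $|S\cap U_w|<3\ell^2$. Let $\tilde v$ be the sum of $w$ and all other pieces whose supports meet $U_w$. It consists of at most $3\ell^2$ pieces, agrees with $v$ on $U_w$, and satisfies $|\tilde v|_1\le3\ell^3$. Since distinct pieces are not linked, and by (E2),

$$
h^2-3\ell^{-5}h\le w^TP\tilde v\le11\ell^2h+3\ell^3h.
$$

Hence $h\le4\ell^3$, and all entries of $J$ are at most $4\ell^{-4}$ in absolute value.

*Step 2: all rows of $J$ are short.* Fix any piece $w$, and order $S$ by decreasing $|(Pw)_j|$. The pieces that contain one of the first $3\ell^2$ indices contribute at most $48\ell^{-6}$ to the squared norm of the row of $w$.

Any other piece $w'$ contributes at most $\ell^2\max_{j\in\operatorname{supp}w'}(Pw)_j^2$. By (E3), the index of rank $r>3\ell^2$ satisfies $(Pw)_j^2\le\ell^{-17}h^2/r$. These pieces therefore contribute at most $\ell^{-15}h^2\log n\le16\ell^{-8}$ in total. Every row of $J$ thus has squared norm at most $64\ell^{-6}$.

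*Step 3: a large norm produces a flat eigenvector.* Suppose $\|J\|>\frac12$. Choose a nonempty set $T$ of pieces that maximizes $\|J_T\|/|T|^{1/\ell}$, where $J_T$ is the principal submatrix. Put $m=|T|$ and $\lambda=\|J_T\|$. Since $n^{1/\ell}\le e$, we have $\lambda>\frac16$. Step 2 gives $\lambda^2\le64m\ell^{-6}$, so $m\ge\ell^3$.

Let $y$ be a unit vector with $J_Ty=\pm\lambda y$. The diagonal of $J$ vanishes, so deleting coordinate $c$ of $y$ changes the quadratic form to $\pm\lambda(1-2y_c^2)$. By the choice of $T$,

$$
\lambda(1-2y_c^2)\le\|J_{T\setminus\{c\}}\|\le\lambda\left(1-\frac1m\right)^{1/\ell}\le\lambda\left(1-\frac1{m\ell}\right).
$$

Therefore $y_c^2\ge1/(2m\ell)$ for every $c\in T$, and $m/(2\ell)\le|y|_1^2\le m$.

*Step 4: a sparse version of $y$ violates (E3).* We use Maurey's empirical method. Let $s=\lceil m/\ell^3\rceil\le2m/\ell^3$. Let $z$ be a sum of $s$ independent vectors, each equal to $\operatorname{sgn}(y_c)e_c$ with probability $|y_c|/|y|_1$. Put $u=\sum_cz_cw_c\in\mathbb Z^n$ and $g=\lambda/\sqrt{8\ell^7}$.

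Since $\mathbb Ez=sy/|y|_1$, every coordinate of $\mathbb EJ_Tz$ has absolute value at least $2g$. Moreover,

$$
\mathbb E|J_Tz-\mathbb EJ_Tz|^2\le64s\ell^{-6},\qquad
\mathbb E\|u\|_P^2\le sh^2+\frac{s^2}{|y|_1^2}(h^2+\lambda)\le s(32\ell^6+\lambda).
$$

Fix an outcome in which both quantities are at most three times these bounds. The number of $c$ with $|(J_Tz)_c|<g$ is then at most

$$
192s\ell^{-6}/g^2\le110592\,m\ell^{-2}\le m/4.
$$

Also, at most $s\le m/4$ coordinates of $z$ are nonzero. Hence at least $m/2$ pieces satisfy $z_c=0$ and $|u^TPw_c|=|(J_Tz)_c|\ge g$. In particular $u\ne0$. Each of these pieces contains an index $j\in S$ with $|(Pu)_j|\ge g/\ell$.

Since $3\ell|u|_1\le3\ell^2s\le m/2$, we can apply (E3) to $u$ with $r=\lceil m/2\rceil$. It gives $g^2/\ell^2<2\ell^{-17}\|u\|_P^2/m$, and hence

$$
\lambda^2<96\ell^{-11}(32\ell^6+\lambda).
$$

This is impossible for $\lambda>\frac16$ and $\ell\ge1000$. $\square$

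**Lemma 6.** *Fix $\alpha$ and write $\mu=\mu_\alpha$. Let $B$ be the probability that the difference of two independent samples from $\mu$ is not good. Suppose that a law $\mu'$ satisfies $\mu'\le2\mu$ on a set $\Omega$, and $\mu'(\Omega^c)\le\eta$. Then*

$$
\mathrm{TV}\big(\mu'K^{8\ell|\mathcal M|},\mu\big)\le\eta+\sqrt{2B+e^{-\ell}}.
$$

*Proof.* The chain is reversible, with Dirichlet form

$$
\mathcal E(f)=\frac1{4|\mathcal M|}\sum_x\sum_{w\in\mathcal M}\min\big(\mu(x),\mu(x+w)\big)\big(f(x+w)-f(x)\big)^2.
$$

We first show that every $f$ with values in $[0,2]$ satisfies

$$
\operatorname{Var}_\mu f\le8|\mathcal M|\,\mathcal E(f)+2B. \tag{6}
$$

Write $\operatorname{Var}_\mu f=\frac12\sum_{x,x'}\mu(x)\mu(x')(f(x)-f(x'))^2$. Pairs whose difference is not good contribute at most $2B$. For any other pair, let $w_c$ be the pieces of $x'-x$ and set

$$
x_\tau=\frac{x+x'}2-\frac12\sum_c\tau_cw_c\in\alpha+\mathbb Z^n.
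$$

By Notation 3, the sets $\{(x_\tau,x_{-\tau})\}_\tau$ partition these pairs. By the parallelogram identity, the conditional law on such a set is $\nu(\tau)\propto\exp(-\frac14\tau^TJ\tau)$.

Apply Lemma 2 with $M=(\|J\|I-J)/2$, which satisfies $0\preceq M\preceq I/2$, and with $\phi(\tau)=f(x_\tau)$. Let $\tau^c$ denote $\tau$ with sign $c$ reversed. Since $\nu$ is symmetric,

$$
\tfrac12\mathbb E_\nu\big(\phi(\tau)-\phi(-\tau)\big)^2\le2\operatorname{Var}_\nu\phi\le2\sum_{\tau,c}\min\big(\nu(\tau),\nu(\tau^c)\big)\big(\phi(\tau^c)-\phi(\tau)\big)^2.
$$

Summing over the partition, the good pairs contribute at most

$$
2\sum_{x,x'}\sum_{w\in\mathcal M}\min\big(\mu(x)\mu(x'),\,\mu(x+w)\mu(x'-w)\big)\big(f(x+w)-f(x)\big)^2.
$$

The sum of the minimum over $x'$ is at most $\min(\mu(x),\mu(x+w))$. This proves (6).

The chain is lazy, so $\operatorname{Var}(Kf)\le\operatorname{Var}f-\mathcal E(f)$. Iterating with (6) gives $\operatorname{Var}(K^{8\ell|\mathcal M|}f)\le2B+e^{-\ell}$. Apply this to $f=1_\Omega\,\mu'/\mu$. The mean of $f$ is within $\eta$ of 1, and the omitted part of $\mu'$ has mass at most $\eta$. The claim follows from the Cauchy–Schwarz and triangle inequalities. $\square$

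The last lemma is used for the lower bound. It says that sufficiently many concentrated angles hide the integer part of their sum.

**Lemma 7.** *Let $\beta\ge2$, $q=e^{-\beta/8}$, and let $R\ge\beta$ be an integer. Let $\mathcal G_y$ be the law of $R$ independent $\mathcal N(0,1/\beta)$ variables conditioned to have sum $y$, and let $\kappa_y$ be its reduction modulo 1. If $y,y+1\in[-R/\beta,R/\beta]$, then*

$$
\mathrm{TV}(\kappa_y,\kappa_{y+1})\le C\beta^{1/4}(Rq)^{-1/2}
$$

*for an absolute constant $C$.*

*Proof.* Write $\varphi=\varphi_{1/\beta}$, and define

$$
\psi(t)=\min\left(1,\frac{\varphi(t+1)}{\varphi(t)}\right),\qquad\Psi(x)=\sum_{l=1}^R\psi(x_l).
$$

The function $\psi$ is nonincreasing, equals 1 for $t\le-\frac12$, and satisfies $\varphi(t)\psi(t)=\varphi(t+1)\psi(-t-1)$. Substituting $x_l\mapsto x_l+1$ in the $l$-th summand shows that the measures $\Psi(x)\mathcal G_y(dx)$ and $\Psi(-x)\mathcal G_{y+1}(dx)$ have proportional reductions modulo 1. After normalization, these reductions are equal.

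The distance from $\mathcal G_y$ to its normalized reweighting is at most $\sqrt{\operatorname{Var}\Psi}/(2\mathbb E\Psi)$. Distinct coordinates under $\mathcal G_y$ are jointly normal and negatively correlated. Thus $\mathbb E[\psi(x_{l'})\mid x_l]$ is nondecreasing in $x_l$, and the covariance of $\psi(x_l)$ and $\psi(x_{l'})$ is nonpositive. Since $0\le\psi\le1$, it follows that $\operatorname{Var}\Psi\le\mathbb E\Psi$.

Each coordinate has law $\mathcal N(y/R,(1-1/R)/\beta)$. The point $-\frac12$ is at most $z$ standard deviations below the mean, where

$$
z^2=\frac{\beta(1/2+1/\beta)^2}{1-1/\beta}=\frac\beta4+O(1).
$$

The standard lower bound for normal tails gives $\mathbb E\Psi\ge c\,Rq/\sqrt\beta$ with an absolute $c>0$. The same estimates hold for $\Psi(-x)$ under $\mathcal G_{y+1}$, and the triangle inequality finishes the proof. $\square$

## Appendix C Proof of Theorem 1

The second condition in (2) reads $\min(n,1/a)\le q^{-(1-\varepsilon)}$. Since $\log(n/\delta)\ge\log4>1$, the first condition with a sufficiently small $c_\varepsilon$ ensures

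$$
128\pi^2\ell^{17}q^{\varepsilon/2}\le1. \tag{7}
$$

We represent $\alpha$ in $[-\frac12,\frac12[^n$ and write $x=\alpha+j\sim\mathcal N(0,P^{-1})$.

**Case 1: $n\le q^{-(1-\varepsilon)}$.** Here $2nq\le q^{\varepsilon/2}\le n^{-\varepsilon/2}$. Let $r=\lfloor4\log(1/\delta)/(\varepsilon\log n)\rfloor$.

If $|j|_1>r$, there is an integer vector $w$ with $|w|_1=r+1$ and each $w_i$ between 0 and $j_i$. It satisfies $\langle w,x\rangle\ge|w|^2/2$, which for fixed $w$ has probability at most $q^{r+1}$. Hence

$$
\mathbb P(|j|_1>r)\le(2nq)^{r+1}\le\delta^2.
$$

We truncate (1) to $|j|_1\le r$, which leaves at most $(2n+1)^r\le\delta^{-12/\varepsilon}$ terms. The relative error is $\mathbb P(|j|_1>r\mid\alpha)$. This is also the total variation error of sampling from the truncated sum. Its mean is at most $\delta^2$, and Markov's inequality concludes this case.

**Case 2: $1/a\le q^{-(1-\varepsilon)}<n$.** Now $L\le40n$ and $qL\le4\pi^2q^\varepsilon$. By (7), condition (5) holds for every matrix $P_t$ in (4). Put

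$$
\Lambda=100n/\delta,\qquad\eta=e^{-\Lambda^2/2},\qquad N=\lceil20\Lambda^4\rceil,\qquad\Omega=\{j\mid|\alpha+j|\le2\Lambda\}.
$$

Except with probability $\delta/4$ we have $|\zeta|\le\Lambda$, which we assume in the following deterministic estimates.

*Consecutive stages are close.* Choosing a nearest lattice point shows $Z_t\ge e^{-Ln/8}$. For $j\notin\Omega$ we have $|\alpha+t\zeta+j|>\Lambda$. Since $\beta\ge96$, this gives

$$
Z_t^{-1}\sum_{j\notin\Omega}e^{-H_t(j)}\le e^{Ln/8}\,2^ne^{-\Lambda^2}\le\eta.
$$

Also $\|\partial_tP_t\|\le2L^2/\beta\le\Lambda^2$, so $|\partial_tH_t|\le5\Lambda^4$ on $\Omega$.

Let $t_i=i/N$ and $\pi_i=e^{-H_{t_i}}/Z_{t_i}$. On $\Omega$ we have $|H_{t_i}-H_{t_{i-1}}|\le\frac14$. Define $Y_i=1_\Omega\exp(H_{t_i}-H_{t_{i-1}})$. Then

$$
\rho_i:=\mathbb E_{\pi_i}Y_i=\pi_{i-1}(\Omega)\frac{Z_{t_{i-1}}}{Z_{t_i}},\qquad\frac34\le\rho_i\le e^{1/4}. \tag{8}
$$

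In particular, $\pi_i/\pi_{i-1}\le e^{1/2}/(1-\eta)\le2$ on $\Omega$.

*Sampling.* One run draws $j_N$ from the product distribution $\pi_N$. For $i=N-1,\ldots,0$, it obtains $j_i$ from $j_{i+1}$ by $8\ell|\mathcal M|$ steps of the cluster chain for $P_{t_i}$. Let $B_i$ be the quantity $B$ of Lemma 6 at stage $i$. Markov kernels contract total variation. Given $(\alpha,\zeta)$, the law of each $j_i$ is therefore within

$$
\chi:=\sum_{i=0}^{N-1}\left(\eta+\sqrt{2B_i+e^{-\ell}}\right)
$$

of $\pi_i$. Since $x+t_i\zeta\sim\mathcal N(0,P_{t_i}^{-1})$, Lemma 5 gives $\mathbb EB_i\le e^{-\ell}$. Thus $\mathbb E\chi\le N(\eta+2e^{-\ell/2})$.

Set $\omega=\delta/(8N)$. For a sufficiently large absolute constant $C_0$ we obtain $\mathbb E\chi\le\delta\omega/16$. The output $j_0$ then satisfies the sampling claim.

*Estimation.* Perform $\lceil16N/(\delta\omega^2)\rceil$ independent runs with the same $(\alpha,\zeta)$, and let $\hat\rho_i$ be the average of $Y_i(j_i)$. Except with probability $\delta/4$ we have $\chi\le\omega/4$, so all biases are at most $\omega/2$. By Chebyshev's inequality, all averages are within $\omega/2$ of their means except with probability $\delta/4$.

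With probability at least $1-\delta$, we therefore have $|\hat\rho_i/\rho_i-1|\le\delta/(6N)$ for all $i$. By (8) and $N\eta\le\delta/8$, the number $Z_1\prod_i\hat\rho_i$ then approximates $Z_0$ within relative error $\delta$. Multiplying by $(2\pi)^{-n/2}\det(\Sigma)^{-1/2}$ gives $\hat p$.

*Running time.* The one-dimensional series defining $Z_1$ and $\pi_N$ can be truncated with exponentially small error. At each stage, $\mathcal M$ is listed by repeatedly testing pairs of clusters already found. By Lemma 3, $|\mathcal M|\le(n/\delta)^{O(1/\varepsilon)}$. The numbers of stages and runs are polynomial in $n/\delta$. $\square$

## Appendix D Proof of Theorem 2

We drop the index $n$ and take $n$ large. By (3), both $n$ and $L$ are at least $q^{-1-\varepsilon}$. Set

$$
d=\lfloor q^{-\varepsilon/100}\rfloor,\qquad R=\lceil q^{-1-\varepsilon/2}\rceil,\qquad\sigma=d^2/Q,
$$

where $d^5\le Q\le2d^5$ is as in Assumption 1. Then $2dR\le n$.

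The condition $b\log\log n\to0$ gives $d\to\infty$ and $\log n=d^{o(1)}$. Any test running in time polynomial in $n$ therefore has advantage $o(1)$ against LWE in dimension $d$. If $b\log n$ is bounded, then $n=d^{O(1)}$, which gives the last sentence of the theorem.

**The covariance matrices.** Let $G$ be uniform in $\{0,\ldots,Q-1\}^{d\times d}$ and put

$$
W=\begin{pmatrix}QI_d&0\\-G&I_d\end{pmatrix},\qquad\Gamma=\sigma^2WW^T.
$$

We have $\|W\|\le2Qd$ and $\|W^{-1}\|\le2d$. The eigenvalues of $\Gamma$ thus lie in $[d^{-8}/16,\,4d^6]$.

Draw $y\sim\mathcal N(0,\Gamma)$. Given $y$, draw $2d$ independent blocks of length $R$, the $i$-th with the law $\mathcal G_{y_i}$ of Lemma 7. Append $n-2dR$ independent $\mathcal N(0,1/\beta)$ coordinates.

Each block is $(y_i/R)(1,\ldots,1)$ plus independent normal noise orthogonal to $(1,\ldots,1)$. The whole vector is therefore centered normal, and its covariance eigenvalues are $1/\beta$ and those of $\Gamma/R$. They lie in $[1/L,1/\beta]$, because

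$$
\frac{d^{-8}}{16R}\ge q^{1+\varepsilon},\qquad\frac{4d^6}R\le4q\le\frac1\beta.
$$

Let $\Sigma$ be $4\pi^2$ times this covariance matrix, and let $p$ be the density of the vector modulo 1.

**A computable reference density.** For $\alpha\in(\mathbb R/\mathbb Z)^n$, let $\bar\alpha\in[-\frac12,\frac12[^{2d}$ be its vector of block sums modulo 1. To *expand* a point $\bar\alpha$ means to draw the blocks independently from the laws $\kappa_{\bar\alpha_i}$ and to append the remaining coordinates modulo 1.

Expanding a uniform point gives a density $\kappa(\alpha)$ that does not depend on $G$. It is the product of the one-dimensional wrapped densities of the appended coordinates and the block factors

$$
\frac1{\varphi_{R/\beta}(\bar\alpha_i)}\sum_{\substack{x\in\alpha^{(i)}+\mathbb Z^R\\x_1+\cdots+x_R=\bar\alpha_i}}\ \prod_{l=1}^R\varphi_{1/\beta}(x_l),
$$

where $\alpha^{(i)}$ is the $i$-th block. Each such sum contains a term with $|x|_\infty\le\frac32$. Discarding the terms with $|x|_\infty>n$ therefore causes an exponentially small relative error. The remaining sum is computed by $R-1$ discrete convolutions. Thus $\kappa$ is computable in polynomial time up to a factor $1+o(1)$, which suffices for the tests below.

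Let $p_0$ be the density of $y$ modulo 1. Expanding a sample from $p_0$ gives the density $p_0(\bar\alpha)\kappa(\alpha)$. This experiment differs from sampling $p$ only by using $\kappa_{\bar\alpha_i}$ in place of $\kappa_{y_i}$.

With probability $1-o(1)$ we have $|y|_\infty\le d^4$, and $d^4+1\le R/\beta$. The bound in Lemma 7 is at most $d^{-20}$. Passing from $y_i$ to $\bar\alpha_i$ in unit steps gives, uniformly in $G$,

$$
\mathrm{TV}(p,\,p_0\kappa)\le o(1)+2d(d^4+1)d^{-20}=o(1). \tag{9}
$$

**One term dominates $p_0$.** Let $\xi\sim\mathcal N(0,\sigma^2I_{2d})$ be independent of $G$, and write $\varphi$ for its density. Then

$$
p_0(W\xi)=Q^{-d}\sum_{\lambda\in\mathcal L}\varphi(\xi+\lambda),
$$

where

$$
\mathcal L=W^{-1}\mathbb Z^{2d}=\{(z_1,z_2)/Q\mid z_1,z_2\in\mathbb Z^d,\ z_2\equiv Gz_1\bmod Q\}.
$$

Let $X=\sum_{\lambda\ne0}\varphi(\xi+\lambda)/\varphi(\xi)$. Subadditivity of the square root gives

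$$
\mathbb E\sqrt X\le\mathbb E\sum_{\lambda\in\mathcal L\setminus\{0\}}e^{-|\lambda|^2/(8\sigma^2)}.
$$

The lattice points with $z_1\equiv0\bmod Q$ belong to $\mathbb Z^{2d}$. They contribute $o(1)$ because $\sigma\le d^{-3}$. A point with $z_1\not\equiv0$ belongs to $\mathcal L$ with probability $Q^{-d}$, so these points contribute at most

$$
Q^{-d}\Big(\sum_{h\in\mathbb Z}e^{-h^2/(8d^4)}\Big)^{2d}\le Q^{-d}(6d^2)^{2d}\le(36/d)^d.
$$

Hence $X\to0$ in probability, that is,

$$
\frac{p_0(W\xi)}{Q^{-d}\varphi(\xi)}\to1\quad\text{in probability.} \tag{10}
$$

**The reduction.** We receive $(A,u)$, which is either an LWE instance or uniform. Split $A$ into square blocks $A_1,A_2$. With probability $1-o(1)$ the block $A_1$ is invertible modulo $Q$, and we condition on this event. Then $G=A_2A_1^{-1}\bmod Q$ is uniform. Form $W$ and $\Sigma$ from $G$.

Draw $e'\sim\mathcal N(0,(\sigma^2-dQ^{-2})I_{2d})$, put $\bar\alpha=W(u+e')\bmod1$, and expand $\bar\alpha$ to $\alpha$. Compute

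$$
F=Q^{-d}\varphi(e')\kappa(\alpha)=\left(\frac Q{2\pi d^4}\right)^de^{-|e'|^2/(2\sigma^2)}\,\kappa(\alpha).
$$

*In the LWE case*, $WAz/Q$ is an integer vector. Hence $\bar\alpha\equiv W\xi$, where $\xi=e+e'\sim\mathcal N(0,\sigma^2I)$ is independent of $G$. By (9), the law of $(\Sigma,\alpha)$ is within $o(1)$ in total variation of its law in the theorem. The coordinates of $e$ have standard deviation $d^{-3/2}\sigma$, so $(|\xi|^2-|e'|^2)/\sigma^2\to0$ in probability. Together with (9) and (10), this gives

$$
p(\alpha)/F\to1\quad\text{in probability.} \tag{11}
$$

*In the uniform case*, $u+e'$ modulo 1 is uniform and independent of $(A,e')$. The nonsingular integer matrix $W$ preserves the uniform distribution on the torus. Thus $\alpha$ has density $\kappa$, and $\alpha$, $G$, $e'$ are mutually independent.

**Proof of part 1.** Run the given algorithm on $(\Sigma,2\pi\alpha)$, and convert its answer to a value $\hat p$ in our units. Accept if $F/3\le\hat p\le3F$.

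In the LWE case, (11) shows that the acceptance probability is at least the success probability of the algorithm minus $o(1)$. In the uniform case, acceptance requires $|e'|^2/(2\sigma^2)$ to lie in an interval of length $\log9$ that is independent of $e'$. This variable is a multiple $\frac12-o(1)$ of a $\chi^2_{2d}$ variable, so its density is $O(d^{-1/2})$. The acceptance probability is then $o(1)$.

The test has advantage $o(1)$ by Assumption 1. Hence the success probability of the algorithm is $o(1)$.

**Proof of part 2.** Run the given algorithm on $\Sigma$ to obtain $f$, again in our units. Accept if $f(\alpha)\ge2^d\kappa(\alpha)$.

In the uniform case, $f$ is independent of $\alpha\sim\kappa$ and integrates to 1. Markov's inequality bounds the acceptance probability by $2^{-d}$.

In the LWE case, $|e'|^2/(2\sigma^2)\le2d$ with probability $1-o(1)$. On this event $F\ge(d/(2\pi e^2))^d\kappa(\alpha)$. By (11), $p(\alpha)\ge4^d\kappa(\alpha)$ with probability $1-o(1)$. Furthermore,

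$$
\int_{\{f\ge2^{-d}p\}}p\ \ge\ \int\min(f,p)-2^{-d}\ =\ 1-\mathrm{TV}(f,p)-2^{-d}.
$$

By (9), the test therefore accepts with probability at least $1-\mathbb E\,\mathrm{TV}(f,p)-o(1)$. Its advantage is $o(1)$ by Assumption 1, so $\mathbb E\,\mathrm{TV}(f,p)\to1$. $\square$
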